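# Learning Factorized Sparse Interaction Models Below the Quadratic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that deleting the diagonal of a factorized interaction matrix, as the Group Factorized High order Interactions Model (Group FHIM) does, reduces by a polynomial factor the number of samples with which interactions can be found efficiently. With the diagonal kept, the problem contains sparse phase retrieval, where $s$ relevant features are believed to require about $s^2$ samples. With it deleted, a linear program succeeds from $O(s^{1+K/4}\log p)$ samples, given $p$ Gaussian features, $K$ incoherent factors and a real response with low noise. No heredity is assumed. For $K\le3$ we prove a low-degree lower bound that matches up to a constant, and a statistical query bound that matches up to logarithms. The exponents are therefore $5/4$, $3/2$ and $7/4$ for one, two and three factors, and the quadratic barrier returns at four. For pure interactions with $K\le 3$, known feature groups of size at least $s^{2K/(4-K)}$ close the statistical-computational gap up to logarithms.

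## 1 Introduction

A central problem in biomarker discovery is to decide which features act together when samples are scarce and candidate pairs are plentiful. Heredity constraints make the search easier, but they exclude interactions between features that have no main effects. Purushotham, Min, Kuo and Gerstein [19] replaced heredity by two other kinds of structure: the interaction matrix is a sum of $K$ sparse rank-one terms, and the features come in known groups. They also deleted the diagonal of the matrix, and reported that this helped optimization. Their theory keeps the dimension fixed and assumes correct selection. It leaves open the question that motivates the model: how few samples does an efficient method need?

The existing literature suggests a pessimistic answer. A rank-one quadratic form in $s$ features has $s$ parameters, yet efficient algorithms use about $s^2$ samples, as many as a Lasso on all pairs. There is strong evidence that this is necessary. The diagonal typically carries a fraction of order $1/s$ of the variance of the response, so deleting it appears irrelevant.

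In this paper, we prove that deleting it changes the exponent. Our contributions are as follows:

1. We give a linear program with $2p+1$ variables that locates the interacting features from $O(s^{1+K/4}\log p)$ samples, under arbitrary sparse main effects and unknown correlations.
2. For independent features, we extend the method to known groups and larger noise, and recover the interacting groups exactly.
3. We prove matching lower bounds for low-degree tests and statistical query algorithms.
4. We show that the quadratic low-degree barrier returns if the diagonal is kept, if the factorization is not symmetric, or if the response is a logistic label of bounded signal strength.

| | $s$ features | $s$ groups of size $d$, no main effects |
|---|---|---|
| Number of parameters | $s$ | $sd$ |
| Barrier with the diagonal kept | $s^2$ | $s^2d$ |
| **Threshold with the diagonal deleted** | $s^{1+K/4}$ | $sd+(s\sqrt d)^{1+K/4}$ |

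Table 1: Samples for estimating the interactions efficiently at low noise with $K\le3$, up to logarithms.

## 2 Related Work

Interaction selection under heredity is studied in [3, 7]. Screening by second moments [8, 13] avoids heredity, but the signal per feature is of order $1/s$ when the interaction is spread over $s$ features, which leads to a quadratic sample size. FHIM [20] and Group FHIM [19] are sparse forms of the factorization machine [21]. Lin et al. [16] obtained sample sizes nearly linear in $p$ for dense factorization machines, and found no benefit from positive semidefiniteness. In the sparse regime we find a polynomial benefit.

The closest results concern models with the diagonal kept. Sparse phase retrieval is solvable with about $s^2\log p$ samples [5], or $s^2d\log p$ for $s$ blocks of size $d$ [12]. Smaller sample sizes are known for specially built measurements [2] and for decaying coefficients [12]. Foucart et al. [10] ask for subquadratic recovery of sparse low-rank matrices. For phase retrieval, average-case reductions [4] and low-degree bounds [1] indicate that the exponent 2 is necessary, in the latter case even without noise. To our knowledge, no subquadratic guarantee was known for the diagonal-free model with evenly spread factors.

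We borrow several ideas. Linear programs for regression with one-sided errors are studied in [6, 23], and ours is also a sampled form of minimum trace factor analysis [22]. Its analysis follows the small-ball method [17]. The value of small responses is familiar in phase retrieval [18], and our exponential weights resemble those of [24]. The lower bounds use coordinate degree [11, 14] and the correlation argument of [9]. The new observation is that the deleted diagonal acts as a sparse *linear* signal, which becomes visible where the quadratic form is near zero.

Section 3 states the problem, Section 4 the method and Section 5 the theorems. Section 6 concludes, and the Supplementary Materials contain the proofs.

## 3 Notations and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The $p=Gd$ features are partitioned into $G$ known groups of size $d$. The case $d=1$ means that no grouping is known. We observe independent copies of $(x,y)$, where

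$$y=\beta_0+\beta^Tx+x^TW_{OD}\,x+\zeta,\qquad W=AA^T,\qquad W_{OD}=W-\operatorname{diag}(D). \tag{3.1}$$

Here $A\in\mathbb R^{p\times K}$ holds the factors, $D_j=W_{jj}$, and $\zeta$ is noise. The supports of $\beta$ and of the factors lie in a union of $s$ groups and are otherwise unrelated. We put $s_0=0$ if $\beta$ is known to vanish, and $s_0=sd$ otherwise. Units are chosen so that $\operatorname{tr}W\le1$.

The mass of a group is $t_g=\sum_{j\in g}D_j$, and the group is *interacting* if $t_g>0$. A set of groups is *$\eta$-complete* if the groups outside it have total mass at most $\eta$. Restricting $W$ to such a set changes it by at most $\sqrt{2\eta}$ in Frobenius norm, because $W_{ij}^2\le D_iD_j$.

Our bounds involve

$$k=s\lfloor\sqrt d\rfloor,\qquad \delta_*=\max(\sigma,k^{-1/2}),\qquad n_*=\frac{k^2}{I_K(\delta_*)},\qquad I_K(\delta)=\begin{cases}\delta^{K/2-2}&K\le3,\\ \log(e/\delta)&K=4,\\ 1&K\ge5,\end{cases}$$

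where $\sigma\le1$ bounds the noise. For $K\le3$ and $\sigma\le k^{-1/2}$, this gives $n_*=k^{1+K/4}$.

## 4 Envelope Screening

Model (3.1) can be rewritten as

$$y=\Big[\beta_0-\operatorname{tr}W+\beta^Tx-\sum_jD_j(x_j^2-1)\Big]+|A^Tx|^2+\zeta. \tag{4.1}$$

The bracket is a sparse additive function whose coefficients $D_j$ identify the interacting features. The next term is nonnegative, and it is at most $\delta$ on a fraction of order at least $\delta^{K/2}$ of the samples.

For $s$ equally important features, $\sum_jD_j(x_j^2-1)$ has size $s^{-1/2}$. It is therefore visible on a fraction $s^{-K/4}$ of the samples. Sparse regression needs $s\log p$ of these, which suggests $s^{1+K/4}\log p$ in total.

We do not know which samples these are, so we fit the highest sparse additive function lying below the data:

$$\max_{\theta_0,\beta',D'}\ \theta_0-\lambda(\|\beta'\|_1+\|D'\|_1)\quad\text{subject to}\quad \theta_0+\beta'^Tx_i-\sum_jD'_j(x_{ij}^2-1)\le y_i\ \text{ for all } i. \tag{4.2}$$

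When $s_0=0$ we fix $\beta'=0$.

### 4.1 The Algorithm

The inputs are a resolution $\delta$ and an accuracy $\eta\in(0,1)$. Set $\lambda=c_1(\delta^{-2}+s_0)^{-1/2}$, $\tau=4C_1\delta$ and $B=C_2/\eta$, with constants fixed in the proofs. Each step uses $n$ fresh samples. Medians are taken over $\lceil24\log p\rceil$ equal batches.

**Algorithm 1** Envelope Screening

1. Solve (4.2), obtaining $\hat D$ and the fitted function $\hat f$. Write $r=y-\hat f(x)$.
2. In each batch, take the weighted average of $Z_g=\sum_{j\in g}(x_j^2-1)$ with weights $\omega=e^{-r/(2\tau)}$. Let $\hat m_g$ be the median. Let $\hat{\mathcal G}$ contain the $s$ groups with the largest $\hat t_g=\sum_{j\in g}\hat D_j+\tau\hat m_g$.
3. Let $\bar r$ be $r$ clipped to $[-B,B]$. Average $\frac12\bar r(xx^T-I)$ on the features of $\hat{\mathcal G}$, with zeros elsewhere. Let $\hat W$ be the best rank-$K$ approximation of the result.
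4. Let $\hat U\in\mathbb R^{p\times K}$ have orthonormal columns whose span contains the range of $\hat W$. Take the entrywise median of the batch means of $\frac12r(xx^T-I)\hat U$. Return the groups whose row block has Frobenius norm above $\eta/(2\sqrt s)$.

**Remark.** The algorithm runs in polynomial time and needs no initialization. It forms pairs of features only among the selected groups.

## 5 Theoretical Properties

**Problem Setup:** The rank bound $K$ is fixed. We use the following regularity conditions.

**(R1)** $x\sim N(0,\Sigma)$, where the unknown matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$.

**(R2)** $\zeta$ is independent of $x$, and $|\zeta|\le\sigma$.

**(R3)** $\max_j\operatorname{Var}(E[x_j\mid A^Tx])\le\nu_0$, where $\nu_0>0$ is a small constant depending only on $K$ and $\kappa$.

Condition (R3) says that the factors explain only a small part of any one feature. For $\Sigma=I$ it bounds the leverage scores of $A$ by a constant, whereas evenly spread factors have leverage of order $1/s$. Constants $c,C$ depend only on $K,\kappa$, and $c_\eta,C_\eta$ also on $\eta$. We assume $p\ge C_\eta$.

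### 5.1 Recovery Guarantees

**Theorem 5.1.** *Assume (R1)–(R3), $\max(\sigma,1/p)\le\delta\le1/4$ and*

$$n\ge C\delta^{-K/2}(\delta^{-2}+s_0)\log p .$$

*Then $|\hat D-D|\le C\delta$ with probability at least $1-1/p$. In particular, if $d=1$ and $\sigma\le\delta=c\eta/\sqrt s$, then $C_\eta s^{1+K/4}\log p$ samples suffice for the $s$ largest entries of $\hat D$ to form an $\eta$-complete set.*

**Remark.** No condition is placed on the size of $\beta$ or on the smallest nonzero eigenvalue of $W$. If the nonzero factor entries are of order one before normalization, the noise may be of order $\sqrt s$. Gaussian noise is covered by conditioning on its maximum, at a logarithmic cost in $\sigma$.

**Theorem 5.2.** *Assume (R1)–(R3) with $\Sigma=I$, $\max(\sigma,1/p)\le\delta\le c\eta$ and*

$$n\ge C\delta^{-K/2}\big(\delta^{-2}+s_0+s^2d\,\delta^2/\eta^2\big)\log p .$$

*Then $\hat{\mathcal G}$ is $\eta$-complete with probability at least $1-2/p$.*

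**Remark.** Let $\sigma\le c\eta$, and suppose that $d=1$ or $s_0=0$. For $K\le3$, the choice $\delta=\min(\delta_*,c\eta)$ shows that $C_\eta n_*\log p$ samples suffice. This is subquadratic in $k$ for every noise level $\sigma=k^{-\epsilon}$ with $\epsilon>0$. For $K\ge4$, the choice $\delta=c\eta$ gives $C_\eta k^2\log p$.

**Theorem 5.3.** *Assume (R1)–(R3) with $\Sigma=I$ and $K\le3$, and suppose that $d=1$ or $s_0=0$. Let $\sigma\le\delta=c_\eta k^{-1/2}$ and*

$$n\ge C_\eta\,(sd+k^{1+K/4})\log p .$$

*With probability at least $1-4/p$, the following hold.*

*(i) $\|\hat W-W\|_F\le\eta$.*

*(ii) If the nonzero eigenvalues of $W$ are at least $2\eta$ and the nonzero masses $t_g$ are at least $\eta/s$, then Algorithm 1 returns exactly the interacting groups.*

**Remark.** When $d\ge s^{2K/(4-K)}$, the bound is $O(sd\log p)$. For one factor, groups of size $s^{2/3}$ are enough.

This sample size is optimal for estimation up to logarithms, among all methods. Indeed, sign vectors give $e^{csd}$ rank-one matrices of trace one at constant distance from each other. Under the noise (5.1) below with $\sigma\ge1/p$, one sample carries at most $\log(C/\sigma)$ nats. Fano's inequality then requires $n\ge c\,sd/\log p$ for small $\eta$.

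### 5.2 Computational Lower Bounds

Let $\Sigma=I$, $\beta_0=0$, $\beta=0$, and let $K$ divide $s$. Choose $s$ groups uniformly, and then $\lfloor\sqrt d\rfloor$ features uniformly in each. This gives a set $S$ of $k$ features. Split $S$ into $K$ equal blocks by any fixed rule. Let the columns of $U$ be the indicators of the blocks, normalized to unit length, and put $W=UU^T/K$. The noise has density

$$\sigma^{-1}\cos^2\big(\pi t/(2\sigma)\big),\qquad |t|\le\sigma. \tag{5.1}$$

Conditions (R1)–(R3) hold for large $k$. Let $P_S$ be the law of $(x,y)$. Let $P_0$ be the product of its two marginals, which does not depend on $S$. For a data set of $n$ samples, $E_1$ denotes expectation with $S$ random, and $E_0$ denotes expectation under $P_0$.

A statistic has *column degree* at most $L$ if it is a sum of functions, square integrable under $P_0$, each depending on the whole response vector and on at most $L$ columns of the design matrix. This class contains all polynomials of degree $L$.

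The oracle $\mathrm{VSTAT}(n)$ of [9] takes a function $\phi(x,y)\in[0,1]$. It returns its mean $\mu$ up to an error of $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$.

**Theorem 5.4.** *Let $k\to\infty$, $s^2/G\to0$ and $1\le L\le k/(4K)$. Put $\gamma=\log(p/s^2)$ if $d=1$, and $\gamma=1$ otherwise.*

*(i) If $n\le c\gamma\min(n_*,k^2/L)$, then uniformly over statistics $f$ of column degree at most $L$,*

$$|E_1f-E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

*(ii) If $n\le cL^{-1}\min(n_*,k^2/L)$, then for any algorithm making $q$ adaptive queries, the means under $P_0$ are valid $\mathrm{VSTAT}(n)$ answers for $P_S$ to all its queries, with probability at least $1-Cqn^2\sigma^{-1}2^{-L}$.*

**Remark.** Take $d=1$, $K\le3$, $s^{2+\epsilon}\le p\le s^{O(1)}$ and $1/p\le\sigma\le c_\eta/\sqrt s$. Part (i) rules out column degree $s^{1-K/4}$ below a constant times $s^{1+K/4}\log p$ samples. This matches Theorems 5.1 and 5.3, including the logarithm. Part (ii) with $L=\lceil\log^2p\rceil$ gives the same exponent for polynomially many queries.

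Testing is no harder than estimation, since an accurate $\hat W$ can be checked by correlating $y$ with $x^T\hat W_{OD}x$ on fresh samples.

These lower bounds are unconditional for the two classes. For general polynomial time algorithms they are evidence rather than proof. They should be read with $\sigma$ at least inverse polynomial, because lattice methods can exploit exponentially precise responses [25].

**Theorem 5.5.** *Part (i) of Theorem 5.4 holds with $n_*$ replaced by $k^2$ for each of the following responses.*

*(a) The diagonal is kept: $y=x^TWx+\zeta$.*

*(b) The factorization is not symmetric: $y=x^Tu_1u_2^Tx+\zeta$, where $u_1,u_2$ are the columns of $U$ for $K=2$. This matrix has zero diagonal.*

*(c) The response is a logistic label: $P(y=1\mid x)=1/(1+e^{-\beta_0-x^TW_{OD}x})$, for any $\beta_0$.*

**Remark.** By (a), groups alone leave a gap of a factor $s$ between $s^2d$ and $sd$, whatever their size. For $d=K=1$ this is the known barrier of [1]. By (b), the gain does not extend to the factorization $\sum_la_lb_l^T$ considered in [16, 19]. By (c), our positive results do not carry over to logistic classification with bounded signal, and we do not claim that they explain the experiments of [19].

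## 6 Conclusions

We showed that a symmetric factorization without self-interactions can be learned below the quadratic barrier when it has at most three factors, and we identified the sample exponent $1+K/4$. With large enough groups and no main effects, the sample size matches the number of parameters up to logarithms.

Three directions remain open: (i) non-Gaussian features; (ii) an average-case reduction giving the same exponents; (iii) groups together with arbitrary main effects, where Theorem 5.2 with $\delta\asymp s^{-1/2}$ gives $d\,s^{1+K/4}\log p$ and our lower bound does not match.

# Supplementary Materials

## A Proof of Theorem 5.1

Write $x=\Sigma^{1/2}v$ with $v\sim N(0,I)$, and put $\tilde W=\Sigma^{1/2}W\Sigma^{1/2}$, so that $\|\tilde W\|\le\kappa$. Let $P$ be the orthogonal projector onto the range of $\tilde W$, let $P^\perp=I-P$, and let $\mathbb B$ be the unit ball of that range.

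Put $\Phi(x)=(x,(x_j^2-1)_j)\in\mathbb R^{2p}$. For $\Delta=(b,e)\in\mathbb R^{2p}$, put $\tilde b=\Sigma^{1/2}b$ and $\tilde E=\Sigma^{1/2}\operatorname{diag}(e)\Sigma^{1/2}$. Since $\Sigma$ has unit diagonal,

$$\Delta^T\Phi(x)=\tilde b^Tv+v^T\tilde Ev-\operatorname{tr}\tilde E.$$

**Lemma A.1.** *Let $\alpha=C\sqrt{\log p/(n\delta^{K/2})}$. With probability at least $1-1/p$, for every $w\in\mathbb B$ and every $\Delta$ there is a sample $i$ with $|Pv_i-w|\le\sqrt\delta$ and*

$$\Delta^T\Phi(x_i)\ge\tilde b^TPv_i+c\,(|P^\perp\tilde b|+|e|)-\alpha\|\Delta\|_1 .$$

*Proof.* Take a $\sqrt\delta/2$-net of $\mathbb B$ with at most $(6/\sqrt\delta)^K\le p^C$ points. The *cell* of a net point $w'$ is the set of samples with $|Pv_i-w'|\le\sqrt\delta/2$. A sample falls in a given cell with probability at least $c\delta^{K/2}$. By Chernoff's bound, with probability at least $1-1/(2p)$, every cell has at least $cn\delta^{K/2}\ge C\log p$ samples. It suffices to find the required sample in each cell.

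Condition on all $w_i=Pv_i$, and fix a cell, of size $m$. In it $|w_i|\le2$, and the vectors $g_i=P^\perp v_i$ are independent $N(0,P^\perp)$. We have $\Delta^T\Phi(x_i)=\tilde b^Tw_i+M_i+H_i$, where

$$M_i=w_i^T\tilde Ew_i-\operatorname{tr}(P\tilde E),\qquad H_i=(\tilde b+2\tilde Ew_i)^Tg_i+g_i^T\tilde Eg_i-\operatorname{tr}(P^\perp\tilde E).$$

Condition (R3) says that each column of $P\Sigma^{1/2}$ has squared length at most $\nu_0$. Hence $\varepsilon:=\|P\tilde E\|_F\le\sqrt{\kappa\nu_0}\,|e|$, while $\|\tilde E\|_F\ge|e|/\kappa$. Also $|M_i|\le(4+\sqrt K)\varepsilon$.

The variable $H_i$ is centered, with variance $|P^\perp(\tilde b+2\tilde Ew_i)|^2+2\|P^\perp\tilde EP^\perp\|_F^2$. Its standard deviation is therefore at least

$$\max\{|P^\perp\tilde b|-4\varepsilon,\ |e|/\kappa-2\varepsilon\}\ge\tfrac12(|P^\perp\tilde b|+|e|/\kappa)-3\varepsilon .$$

Gaussian hypercontractivity for quadratic polynomials gives $EH_i^4\le81(EH_i^2)^2$. By Hölder's inequality,

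$$E(H_i)_+=\tfrac12E|H_i|\ge\tfrac1{18}(EH_i^2)^{1/2}.$$

To make this uniform in $\Delta$, write $H_i=\Delta^T\psi_i$ with $\psi_i=\Phi(x_i)-E[\Phi(x_i)\mid w_i]$. The coordinates of $\psi_i$ have bounded subexponential norm. Let

$$Z=\sup_{\|\Delta\|_1\le1}\Big|\sum_i\big((H_i)_+-E(H_i)_+\big)\Big|.$$

Symmetrization and the contraction inequality [15, Lemma 6.3 and Theorem 4.12] give, with independent random signs $\epsilon_i$,

$$Ee^{tZ}\le E\exp\Big(4t\Big\|\sum_i\epsilon_i\psi_i\Big\|_\infty\Big)\le4p\,e^{Cmt^2}\qquad(0\le t\le c).$$

The last bound also applies to $\|\sum_i\psi_i\|_\infty$. So with probability at least $1-1/(2p)$, both quantities are at most $C\sqrt{m\log p}\le\alpha m/2$ in every cell.

Any real numbers satisfy $\max_iH_i\ge\frac1m\sum_i(H_i)_+-|\frac1m\sum_iH_i|$. By positive homogeneity in $\Delta$,

$$\max_i(M_i+H_i)\ge\tfrac1{36}(|P^\perp\tilde b|+|e|/\kappa)-(5+\sqrt K)\varepsilon-\alpha\|\Delta\|_1 .$$

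For small $\nu_0$, the term in $\varepsilon$ is at most $|e|/(72\kappa)$. ∎

The envelope does not determine the main effects along the range of $W$, since completing the square moves them. The next statement allows for such a shift.

**Proposition A.2.** *On the event of Lemma A.1, the program (4.2) has a solution. For every solution there are $u,\Delta_0$ and $\Delta=(b,e)$, with $e=D-\hat D$, such that*

$$y-\hat f(x)=(x-u)^TW(x-u)-\Delta_0-\Delta^T\Phi(x)+\zeta, \tag{A.1}$$

*where $|u|\le\sqrt\kappa$ and $|\Delta_0|+|b|+|e|\le C_1\delta$.*

*Proof.* For $w\in\mathbb B$ put $u=\Sigma^{1/2}w$ and

$$f_w(x)=\beta_0+\beta^Tx+x^TW_{OD}x-(x-u)^TW(x-u).$$

By (4.1), $f_w$ equals a constant plus $\theta_w^T\Phi$, where $\theta_w=(\beta+2Wu,-D)$. The function $f_w-\sigma$ is feasible.

Let $f=\theta_0+\theta^T\Phi$ be any feasible function, with $\theta=(\beta',-D')$. If $s_0=0$, take $w=0$. Otherwise let $w$ maximize $(\beta'-\beta)^T\Sigma^{1/2}w-w^T\tilde Ww$ over $\mathbb B$. Write $f-f_w=\Delta_0+\Delta^T\Phi$.

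Then $\tilde b=\Sigma^{1/2}(\beta'-\beta)-2\tilde Ww$. The optimality conditions for $w$ give $P\tilde b=tw$ with $t\ge0$, and $t=0$ unless $|w|=1$. This also holds when $s_0=0$, since then $b=0$. Consequently $\tilde b^TPv_i\ge|P\tilde b|/2$ whenever $|Pv_i-w|\le\sqrt\delta\le1/2$.

At such a sample, feasibility gives $\Delta_0+\Delta^T\Phi(x_i)\le\kappa\delta+\sigma$. Lemma A.1 now yields, for a constant $c_0>0$,

$$\Delta_0+c_0|\Delta|-\alpha\|\Delta\|_1\le(\kappa+1)\delta. \tag{A.2}$$

Take $c_1=c_0/4$. The assumption on $n$ ensures $\alpha\le\lambda/2$. The coefficients of $f_w$ are bounded over $\mathbb B$, so (A.2) bounds the objective by a constant minus $\frac\lambda2\|\theta\|_1$. The maximum is therefore attained.

Now let $f$ be a solution, and compare it with $f_w-\sigma$. The linear part of $\theta_w$ has at most $s_0$ nonzero entries, and $\|D\|_1\le1$. Hence

$$\Delta_0+\sigma\ge\lambda(\|\theta_w+\Delta\|_1-\|\theta_w\|_1)\ge\lambda\big(\|\Delta\|_1-2\sqrt{s_0}\,|\Delta|-2\big). \tag{A.3}$$

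We have $2\lambda\sqrt{s_0}\le c_0/2$ and $\lambda\le c_1\delta$. Combining (A.2) and (A.3) gives

$$\tfrac{c_0}2|\Delta|+\tfrac\lambda2\|\Delta\|_1\le C\delta .$$

Substituting this back into (A.2) and (A.3) gives $|\Delta_0|\le C\delta$. ∎

This proves the first claim of Theorem 5.1. For the second, let $\mathcal G^*$ be a set of $s$ groups containing all interacting ones, and let $\hat{\mathcal G}$ contain the $s$ largest of any scores $\hat t_g$. Pair each group of $\mathcal G^*\setminus\hat{\mathcal G}$ with a group of $\hat{\mathcal G}\setminus\mathcal G^*$. The latter has mass zero and a score at least as large. Therefore

$$\sum_{g\notin\hat{\mathcal G}}t_g\le\sum_{g\in\mathcal G^*\triangle\hat{\mathcal G}}|\hat t_g-t_g|. \tag{A.4}$$

For $d=1$ and scores $\hat D_j$, the right side is at most $\sqrt{2s}\,C_1\delta\le\eta$. ∎

## B Proofs of Theorems 5.2 and 5.3

Here $\Sigma=I$ and $\kappa=1$. Condition on Step 1 and on (A.1). We may assume $C_1\ge1$ and $\tau\le1$.

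### B.1 Proof of Theorem 5.2

**The weighted law is Gaussian.** Put

$$H=\frac{W-\operatorname{diag}(e)}{\tau},\qquad \vartheta=\frac{Wu+b/2}{\tau}.$$

Then $H\succeq-I/4$ and $|\vartheta-Hu|\le1/4$. By (A.1), $\omega$ is a constant multiple of $\exp(-x^THx/2+\vartheta^Tx)\,e^{-\zeta/(2\tau)}$.

For $\ell=1,2$, let $E_{(\ell)}$ denote expectation after weighting by $\omega^\ell$ and normalizing. Under it, $x\sim N(\mu_\ell,V_\ell)$, where

$$V_\ell=(I+\ell H)^{-1}\preceq2I,\qquad \mu_\ell=\ell V_\ell\vartheta=(I-V_\ell)u+\ell V_\ell(\vartheta-Hu).$$

In particular $|\mu_\ell|\le2$.

The matrix $(I-\ell\operatorname{diag}(e)/\tau)^{-1}-V_\ell$ is positive semidefinite, with rank at most $K$ and norm at most $2$. Its trace is thus at most $2K$. Using also $|(1-a)^{-1}-1-a|\le2a^2$ for $|a|\le1/2$, we obtain

$$\sum_{j=1}^p\big|E_{(\ell)}x_j^2-1-\ell e_j/\tau\big|\le2K+5. \tag{B.1}$$

Let $m_g=E_{(1)}Z_g$. Since $D=\hat D+e$, the biases of all the scores together are bounded:

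$$\sum_g\Big|\sum_{j\in g}\hat D_j+\tau m_g-t_g\Big|\le(2K+5)\tau\le\eta/2. \tag{B.2}$$

**The effective sample size.** Let $h_1\ge\dots\ge h_p$ be the eigenvalues of $H$. Gaussian integration and the identity $2V_2-V_1=V_1V_2$ give

$$\frac{E\omega^2}{(E\omega)^2}\le e^{2\sigma/\tau}\,e^{\mu_1^T\mu_2/2}\prod_i\Big(1+\frac{h_i^2}{1+2h_i}\Big)^{1/2}.$$

Each of the first $K$ factors in the product is at most $C\tau^{-1/2}$. The Hoffman–Wielandt inequality gives $\sum_{i>K}h_i^2\le|e|^2/\tau^2\le1/16$, so the remaining factors have bounded product. Hence $E\omega^2/(E\omega)^2\le C\delta^{-K/2}$.

**Concentration.** The variance of $Z_g$ under $E_{(2)}$ is at most $Cd$. By (B.1), $|E_{(\ell)}Z_g|\le C\sqrt d$ for both values of $\ell$. Thus $\omega(Z_g-m_g)/E\omega$ has mean zero and variance at most $Cd\,\delta^{-K/2}$.

A batch has $n'\asymp n/\log p\ge C\delta^{-K/2}$ samples. Apply Chebyshev's inequality to the batch means of $\omega/E\omega$ and $\omega(Z_g-m_g)/E\omega$. With probability at least $3/4$, the weighted average is within $C\sqrt{d\,\delta^{-K/2}/n'}$ of $m_g$. By Hoeffding's inequality, the median violates this bound with probability at most $p^{-3}$. So with probability at least $1-1/p$, for all $g$,

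$$\tau|\hat m_g-m_g|\le C\sqrt{d\,\delta^{2-K/2}\log p/n}\le\eta/(4s).$$

Together with (B.2) and (A.4), this proves the theorem. ∎

### B.2 Proof of Theorem 5.3

Apply Theorem 5.2 with $c\eta^2$ in place of $\eta$. By (A.1),

$$\tfrac12E[r(xx^T-I)]=W-\operatorname{diag}(e),\qquad Er^4\le C. \tag{B.3}$$

(i) Let $M$ be the average formed in Step 3. Since $|r-\bar r|\le r^2/B$, the Cauchy–Schwarz inequality shows that clipping changes the expectation by at most $C/B$ in operator norm.

For a unit vector $z$, the variable $\bar r((z^Tx)^2-1)$ has subexponential norm at most $CB$. Bernstein's inequality on a $1/4$-net of the sphere in the $sd$ selected coordinates gives $\|M-EM\|\le CB\sqrt{(sd+\log p)/n}$, with probability at least $1-1/p$. Therefore

$$\|M-W\|\le\sqrt{2c}\,\eta+C_1\delta+C/B+CB\sqrt{(sd+\log p)/n}\le\frac{\eta}{2\sqrt{2K}}$$

for suitable constants. Finally $\|\hat W-W\|\le2\|M-W\|$, and $\hat W-W$ has rank at most $2K$. This proves (i).

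(ii) Take $A$ of full column rank, so that $A^TA\succeq2\eta I$. With $\Pi=I-\hat U\hat U^T$, we have $\|\Pi A\|^2=\|\Pi(W-\hat W)\Pi\|\le\eta$. Hence $A^T\hat U\hat U^TA\succeq\eta I$.

The row block $(W\hat U)_g=A_gA^T\hat U$ thus has Frobenius norm at least $\sqrt{\eta t_g}\ge\eta/\sqrt s$ for an interacting group. It vanishes for every other group.

Each entry of $\frac12r(xx^T-I)\hat U$ has bounded variance. With probability at least $1-1/p$, all the medians are within $C\sqrt{\log p/n}$ of their means. By (B.3), each block computed in Step 4 is then within

$$C_1\delta+C\sqrt{d\log p/n}<\eta/(2\sqrt s)$$

of $(W\hat U)_g$. ∎

## C Proofs of Theorems 5.4 and 5.5

Fix $S$, and put $m=k/K$ and $N=k-K$. Define

$$z=U^Tx,\qquad Q=|z|^2,\qquad R=|x_S|^2-Q,\qquad \xi=\frac{R-N}{\sqrt{2N}}.$$

Then $z\sim N(0,I_K)$ and $R\sim\chi^2_N$ are independent. Since $D_j=1/k$ on $S$, the response of Theorem 5.4 is

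$$y=aQ-R/k+\zeta,\qquad a=1/K-1/k\ge1/(2K). \tag{C.1}$$

For two random variables, let $\chi^2(X;Y)$ be the chi-square divergence of their joint law from the product of the marginals. The conditional expectation operator $L^2(Y)\to L^2(X)$ has the likelihood ratio as its kernel. Its squared Hilbert–Schmidt norm is therefore $1+\chi^2(X;Y)$.

### C.1 The Information in a Few Features

**Lemma C.1.** *Suppose that the conditional law of a response $y$ given $x$ depends only on $(z,R)$ and is unchanged under $z\mapsto-z$. Let $\rho=E(E[\xi\mid y])^2$. For large $k$, every $T\subset S$ with $t=|T|\le m/4$ satisfies*

$$\chi^2(x_T;y)\le C(\rho t/k+t^2/k^2).$$

*Proof.* Let $U_T$ consist of the rows of $U$ in $T$, and let $\Omega=I_t-U_TU_T^T$. Note that $\operatorname{tr}(U_TU_T^T)=t/m$. We first prove the exact formula

$$1+\chi^2\big(x_T;(z,R)\big)=\frac1{\det\Omega}\cdot\frac{N-2}{N-t-2}. \tag{C.2}$$

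The vector $x_S-U_Sz$ is standard Gaussian in an $N$-dimensional space. It is independent of $z$ and has squared length $R$. The vector $g=\Omega^{-1/2}(x_T-U_Tz)$ lists its coordinates along $t$ orthonormal directions. So $z$, $g$ and $R-|g|^2\sim\chi^2_{N-t}$ are independent.

Write $\varphi_j$ and $f_j$ for the $N(0,I_j)$ and $\chi^2_j$ densities. The left side of (C.2) equals

$$(\det\Omega)^{-1/2}\int\frac{\varphi_K(z)\,\varphi_t(g)^2\,f_{N-t}(R-|g|^2)^2}{\varphi_t(U_Tz+\Omega^{1/2}g)\,f_N(R)}\,dz\,dg\,dR .$$

Gaussian integration gives

$$\int\frac{\varphi_K(z)}{\varphi_t(U_Tz+\Omega^{1/2}g)}\,dz=\frac{(\det\Omega)^{-1/2}}{\varphi_t(g)}.$$

What remains is $(\det\Omega)^{-1}E[f_{N-t}(RV)/f_N(R)]$, where $V=1-|g|^2/R$ has the $\mathrm{Beta}(\frac{N-t}2,\frac t2)$ law and is independent of $R$. Integrating over $R$ turns this expectation into $E[1/V]=(N-2)/(N-t-2)$. This proves (C.2).

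Let $\mathcal E:L^2(z,R)\to L^2(x_T)$ be conditional expectation. On the orthonormal functions $1,z_1,\dots,z_K,\xi$, it acts by

$$\mathcal E1=1,\qquad \mathcal Ez=U_T^Tx_T,\qquad \mathcal E\xi=\frac{x_T^T\Omega x_T-\operatorname{tr}\Omega}{\sqrt{2N}}.$$

These have squared norms $1$, $t/m$ and $\|\Omega\|_F^2/N$, and $t-2t/m\le\|\Omega\|_F^2\le t$.

Let $\mathcal E'$ be the restriction of $\mathcal E$ to the orthogonal complement of these functions. Subtract the three squared norms from (C.2) and use $\det\Omega\ge1-t/m$. The first-order terms cancel:

$$\|\mathcal E'\|_{HS}^2\le\frac1{1-t/m}\Big(1+\frac t{N-t-2}\Big)-1-\frac tm-\frac tN+\frac{2t}{mN}\le\frac{Ct^2}{k^2}.$$

For centered $\psi\in L^2(y)$, put $\Gamma\psi=E[\psi(y)\mid z,R]$. Then $\chi^2(x_T;y)=\|\mathcal E\Gamma\|_{HS}^2$. The operator $\Gamma$ is a contraction. Its range is orthogonal to $1$, and by symmetry also to $z$. Its component along $\xi$ is a rank-one operator of norm $\sqrt\rho$. Hence

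$$\|\mathcal E\Gamma\|_{HS}\le\sqrt{\rho t/N}+Ct/k.\qquad∎$$

**Lemma C.2.** *For the response (C.1) with noise (5.1), $\rho\le CI_K(\delta_*)/k$.*

*Proof.* Write $\delta=\delta_*$ and $I=I_K(\delta)$, and note that $\delta^{K/2-2}\le I$. By density, it suffices to prove $|E\,\xi\psi(y)|\le C\sqrt{I/k}$ for smooth, compactly supported $\psi$ with $E\psi(y)^2=1$.

The chi-square law satisfies $E[(R-N)F(R)]=2E[RF'(R)]$. So for any bounded $h$,

$$E[\xi\,\psi(y)h(Q)]=-E[\tilde R\,\psi'(y)h(Q)],\qquad \tilde R=\frac{2R}{k\sqrt{2N}},\qquad E\tilde R^2\le\frac Ck. \tag{C.3}$$

Let $h$ equal $0$ on $[0,\delta]$ and $1$ on $[2\delta,\infty)$, and be linear in between. We treat the weights $h$ and $1-h$ separately.

*Away from zero.* Integration by parts in $Q$ turns (C.3) into

$$a^{-1}E\big[\tilde R\,\psi(y)\,(h'+hf_K'/f_K)(Q)\big].$$

The last factor is at most $C(1+1/Q)\mathbf 1\{Q\ge\delta\}$ in absolute value. Its second moment is at most $C(1+\int_\delta^1t^{K/2-3}dt)\le CI$. Since $R$ and $Q$ are independent, the Cauchy–Schwarz inequality bounds this part by $C\sqrt{I/k}$.

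*Near zero.* We have $P(Q\le2\delta)\le C\delta^{K/2}$. If $\delta=k^{-1/2}$, then directly

$$|E[\xi\,\psi(y)(1-h(Q))]|\le C\delta^{K/4}\le C\sqrt{I/k}.$$

If $\delta=\sigma$, use (C.3) with $1-h$ and integrate by parts in $\zeta$. The density (5.1) vanishes at its endpoints and has Fisher information $\pi^2/\sigma^2$. This gives the bound $Ck^{-1/2}\sigma^{-1}\delta^{K/4}\le C\sqrt{I/k}$. ∎

The two lemmas give, for $T\subset S$ with $|T|\le L$,

$$\chi^2(x_T;y)\le\frac{C|T|}{\min(n_*,k^2/L)}. \tag{C.4}$$

### C.2 Proof of Theorem 5.4

If a set $T$ meets $j$ groups, then $P(T\subset S)\le(s/G)^jd^{-|T|/2}$. Summing group by group gives, for $b>0$,

$$\sum_TP(T\subset S)^2\,b^{|T|}\le\exp\Big(\frac{s^2}G\big[(1+b/d)^d-1\big]\Big). \tag{C.5}$$

(i) Under $P_0$, the response vector and the columns of the design are independent. The Efron–Stein decomposition over the columns gives orthogonal terms $f=\sum_{|T|\le L}f_T$. Here $f_T$ depends on the responses and on the columns in $T$, and it has mean zero in each of those columns.

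Under $P_S$, a column outside $S$ is independent of all other data. So $E_Sf_T=0$ unless $T\subset S$. Also $E_Sf_\emptyset=E_0f$, because the responses have the same law under both distributions.

For $T\subset S$, the likelihood ratio of the responses and the columns in $T$ has second moment $(1+\chi^2(x_T;y))^n$. By (C.4), this is at most $e^{\gamma|T|/2}$. Two applications of the Cauchy–Schwarz inequality give

$$|E_1f-E_0f|^2\le\operatorname{Var}_0f\cdot\sum_{T\ne\emptyset}P(T\subset S)^2e^{\gamma|T|/2}.$$

By (C.5), the sum is at most $e^{Cs^2/G}-1$ when $\gamma=1$, and at most $e^{s/\sqrt p}-1$ when $d=1$. Both tend to zero.

(ii) Expectations now refer to one sample. Fix a query $\phi$. Call $S$ *revealing* if $E_0\phi$ is not a valid answer for $P_S$. For such an $S$, put $\mu=E_S\phi$ and $\Delta_S=|\mu-E_0\phi|$. Then $\Delta_S>1/n$, and

$$\operatorname{Var}_0\phi\le\mu(1-\mu)+\Delta_S\le2n\Delta_S^2 .$$

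By Markov's inequality, choose $Y=Cn$ with $P(|y|>Y)\le1/(2n)$. Put

$$g_S=(dP_S/dP_0-1)\mathbf 1\{|y|\le Y\}.$$

Then $E_0g_S=0$, and every revealing $S$ satisfies

$$|E_0\,\phi g_S|\ge\Delta_S/2\ge\sqrt{\operatorname{Var}_0\phi/(8n)}. \tag{C.6}$$

In particular, $\operatorname{Var}_0\phi>0$ if a revealing set exists.

The noise density is at most $1/\sigma$, so $E_0g_S^2\le2Y/\sigma$. Under $P_0$, the functions $g_S$ and $g_{S'}$ are conditionally independent given $y$ and $x_T$, where $T=S\cap S'$. The conditional mean of each has second moment at most the corresponding $\chi^2(x_T;y)$. If $|T|\le L$, then (C.4) gives $|E_0g_Sg_{S'}|\le1/(16n)$.

Take a maximal family of revealing sets with pairwise intersections of size at most $L$, and let $M$ be its size. Summing (C.6) with suitable signs and applying the Cauchy–Schwarz inequality gives

$$\frac{M^2}{8n}\le\frac{2MY}\sigma+\frac{M^2}{16n}.$$

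Hence $M\le Cn^2/\sigma$.

By symmetry and (C.5) with $b=1$, we have $E\,2^{|S\cap S'|}\le2$ for each fixed possible support $S'$. Thus $P(|S\cap S'|>L)\le2^{-L}$. Every revealing set meets some member of the family in more than $L$ features. So $S$ is revealing with probability at most $Cn^2\sigma^{-1}2^{-L}$.

Fix the internal randomness of the algorithm. The queries it makes when given the means under $P_0$ do not depend on $S$. A union bound over these $q$ queries completes the proof. ∎

### C.3 Proof of Theorem 5.5

Lemma C.1 applies to all three responses. The proof of part (i) used only (C.4), so it suffices to show $\rho\le C/k$.

In (a) and (b), the response is independent of $R$, and $\rho=0$.

In (c), let $\Lambda=P(y=1\mid x)$ and $\bar\Lambda=E\Lambda$. The identity (C.3), applied to the logistic function, gives $E\,\xi\Lambda=-E[\tilde R\Lambda(1-\Lambda)]$. By the Cauchy–Schwarz and Jensen inequalities,

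$$(E\,\xi\Lambda)^2\le\frac Ck\,E[\Lambda(1-\Lambda)]\le\frac Ck\,\bar\Lambda(1-\bar\Lambda).$$

For a binary response, $\rho=(E\,\xi\Lambda)^2/(\bar\Lambda(1-\bar\Lambda))$. Hence $\rho\le C/k$. ∎
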